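# Reconstructing Strings without Interrupted Repeats at Inverse-Polylogarithmic Deletion Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A trace of an $n$-bit string is obtained by deleting each bit independently with probability $q$. Batu, Kannan, Khanna and McGregor showed that $\Omega(nq)$ traces are needed to measure a long run, and that $O(nq\log n)$ traces suffice for every string when $q$ is somewhat below $n^{-1/2}$. We show that their lower bound is attained up to rates $q=1/\mathrm{polylog}\,n$ once a single feature is excluded: a long periodic stretch, other than a run, whose pattern breaks and then resumes. If $q\le \log^{-31}n$ and the string has no such interrupted repeat, a polynomial-time algorithm reconstructs it from $O(nq+\log^{10}n)$ traces. The string may contain any number of runs and sharply ended repeats, of any lengths. The bound is optimal up to a constant factor when $nq\ge\log^{10}n$. Some restriction on interruptions is necessary, since at rates $q\ge n^{-1/5}$ one interruption can force $\Omega(q^4n^{3/2})$ traces. We do not obtain a polynomial bound for all strings.

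## 1 Introduction

Let $t\in\{0,1\}^n$ be unknown. We observe independent *traces* of $t$, each formed by erasing every bit with probability $q$ and closing up the gaps. How many traces determine $t$, and which features of $t$ drive that number?

Batu, Kannan, Khanna and McGregor [2] posed this question as a model of multiple sequence alignment. Their Bitwise Majority Alignment algorithm recovers a random string from $O(\log n)$ traces when $q=O(1/\log n)$. For arbitrary strings they need $q\le n^{-1/2-\epsilon}$. In that range the only expensive feature is a long run, whose length costs about $nq$ traces to measure.

Chen, De, Lee, Servedio and Sinha [5] reached $q=n^{-1/3-\epsilon}$ for all strings with $O(n^{4/3})$ traces. They identified the accumulation of alignment errors across periodic stretches as an obstacle to going further. Burudgunte, Valiant and Wang [3] proved a quasipolynomial bound at every constant rate. A later preprint [10] gives a polynomial bound for $q\le n^{-\epsilon}$ with $\epsilon$ fixed, and [9] rules out polynomial bounds when $q^3\log n\to\infty$. At inverse-polylogarithmic rates, the general upper bounds known to us are quasipolynomial.

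Better bounds are known for sparse strings [8]. In particular, Aamand, Liu and Narayanan [1] use $O(n\log n)$ traces at a small constant rate, provided that any two ones are separated by $\Omega(\log^8n)$ zeros.

**1.1 Results and Techniques:** Call a substring of smallest period $p\ge2$ *long* if its length exceeds roughly $(q\log^{24}n)^{-p}$. This is the scale at which a trace can lose a whole period without showing any sign of it. A string is *admissible* if, at both ends of every maximal long periodic substring, the pattern really stops (Definition 2.2). There is no condition on runs.

For example, a long repeat may be followed by random bits, by a long run, or by a long repeat of another pattern. Strings whose ones are separated by $\lceil20\ln n\rceil$ zeros are admissible. So is every string when $q\le n^{-1/2}\log^{-25}n$.

Our main result, Theorem 4.1, reconstructs every admissible string for $q\le\log^{-31}n$ from
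$$O\big(\log^{10}n+qL\log(4n/L)\big)\ \le\ O(\log^{10}n+nq)$$
traces, where $L$ bounds the lengths of the runs and long repeats. Theorem 4.2 shows that the order $nq$ cannot be improved. It also shows that this order is not achievable for all strings once $q\ge n^{-1/6+\epsilon}$.

The proof rests on a self-correction lemma. Each trace carries a pointer into an approximate run-length description of $t$, and the pointer never overtakes the true position. We measure its lag by a weight that counts both runs and bits. A given lag can persist only while $t$ is periodic with that shift, and a smaller lag can grow to it inside such a stretch only through the loss of a whole period. This gives an exponential tail for the lag, however short and long runs are interleaved.

At the end of a long repeat, the position of a trace may be misjudged in either direction. We therefore keep two pointers per trace. One is usually exact and does the voting. The other may be inexact, but with high probability it stays close throughout, so no trace is lost.

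Several ingredients are adapted from [1]: the one-sided pointer, splitting the analysis at a failure of periodicity, the use of the longest run in a period, and certifying a run from both sides. Alternating majority votes with measurements of repeats comes from [2, 5]. The weighted lag and the two-pointer crossing are what let us dispense with sparsity and with polynomially small $q$.

Our theorem does not reach the rate $1/\log n$ of [2] for random strings or the constant rate of [1] for sparse ones, and we have not optimized the powers of $\log n$. Whether polynomially many traces suffice for *all* strings at some inverse-polylogarithmic rate is left open.

## 2 Preliminaries

Throughout, $n$ is sufficiently large and $q$ is known. Except in Section 4.2, we set
$$K=\lceil20\ln n\rceil,\qquad 0<q\le K^{-30},\qquad \Gamma=K^{10},\qquad W=K^8,\qquad H_p=(qK^{24})^{-p}.$$
Note that $H_p\ge K^{6p}$. We use the theorem of Fine and Wilf [6]: a word with periods $p,p'$ and length at least $p+p'$ has period $\gcd(p,p')$.

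DEFINITION 2.1. (REPEAT) *Extend $t$ by zeros in both directions. A* repeat *is an interval with smallest period $p\ge2$ that cannot be extended while keeping that period. It is* long *if its length exceeds $H_p$.*

A long repeat has $p\le K$, so fewer than $K$ consecutive bits in it are equal. Two distinct long repeats share fewer than $2K$ bits.

DEFINITION 2.2. (ADMISSIBLE) *Given a long repeat $I$ of period $p$, a position in a string is a* defect *if the $p+1$ bits ending there do not occur in $I$. The right end of $I$ is* sharp *if at least $4K^2$ of the next $K^3$ positions are defects. Sharpness of the left end is the mirror image. The string $t$ is* admissible *if both ends of every long repeat are sharp.*

We pad $t$ with $2K^3$ zeros on each side and simulate the deletions in the padding. From now on $t$ denotes the padded string. Its runs have lengths $l_1,\dots,l_N$. Run $i$ is *short* if $l_i<\Gamma$ and *long* otherwise. Write $\bar x=\min(x,\Gamma)$. A *nick* is a deletion among the first $\bar l_i$ bits of run $i$, and $s_i$ is the number of bits of that run that survive.

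LEMMA 2.1. *With probability at least $1-n^{-8}$ a trace is* typical, *meaning that the following hold in both reading directions.*

*(T1) $|s_i-(1-q)l_i|\le\sqrt{Kl_i}$ for every $i$.*

*(T2) Any $W$ consecutive runs contain at most $K$ nicks.*

*(T3) Any $2K^3$ consecutive bits contain at most $K$ deletions.*

*Proof.* A single instance of (T1) fails with probability at most $2e^{-2K}$, by Hoeffding's inequality. A single instance of (T2) or (T3) fails with probability at most $(W\Gamma q)^K$. There are $O(n)$ instances. ∎

Let $y_j$ be the length of the $j$th run of a typical trace. Let $a_j$ be the run of $t$ that supplied its first bit, with the value $N+1$ after the last trace run. Trace run $j$ consists of the survivors of runs $a_j,a_j+2,\dots,a_{j+1}-1$, and the runs between these have vanished. By (T2), $a_{j+1}-a_j\le2K+1$.

**2.1 The Pointer Alignment Algorithm:** The algorithm first learns an *outline* of $t$, which is a list of estimates $e_1,\dots,e_N$ of the run lengths. An outline is *accurate* if, for every $i$,
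$$e_i\le l_i,\qquad \bar e_i=\bar l_i,\qquad |e_i-(1-q)l_i|\le\sqrt{Kl_i}.$$
In that case short runs are exact, and $e_i\ge l_i/2$ for all $i$.

For $a\equiv b\pmod 2$, a length $y$ *fits* $[a,b]$ if the following hold, with sums over $r=a,a+2,\dots,b$:

- $|y-\sum e_r|\le3\sum\sqrt{Ke_r}$;
- if all these $e_r$ are less than $\Gamma$, then $y\le\sum e_r$.

In particular, fitting implies $\bar y\le\sum\bar e_r$.

A *pointer* is started at a trace run $j_0$ with a value $c_{j_0}=g$. Given $c_j$, take the least $b$ such that $y_j$ fits some $[a,b]$ with $c_j\le a\le b$ and $a\equiv b\equiv c_j\pmod 2$, and set $c_{j+1}=b+1$. If there is no such $b$, the pointer stops. The start is *legal* if $g\le a_{j_0}$ and $g\equiv a_{j_0}\pmod2$. Whether a pointer takes the value $i$ depends only on the entries $e_1,\dots,e_{i-1}$, so pointers can be run while the outline is being built.

**Pointer Alignment**

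1. In each of $m$ traces, start a *voting* pointer and a *guard* pointer at the first run, with value 1.
2. Let $i$ be the first index without an estimate. Each trace whose voting pointer equals $i$ at one of its runs $j$ votes for $y_j$. If at most $m/2$ traces vote, halt. Otherwise let $e_i$ be the lower median of the votes.
3. If some block of whole short runs ending with run $i$ has smallest period $p\ge2$ and length greater than $H_p$, *cross* that repeat as described in Section 4. This extends the outline and restarts both pointers.
4. Return to step 2.

A second batch of $m$ traces then determines the long runs exactly.

## 3 Self-Correction of the Pointers

A range $[g,h]$ of runs is *quiet* if every block of consecutive short runs in it with smallest period $p\ge2$ has length at most $2H_p$. In this section we fix a quiet range and consider a pointer started legally with value $g$, using an accurate outline.

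Give run $r$ the weight $\gamma+\bar l_r$. We treat two settings together:

- *coarse:* $\gamma=\Gamma$ and $B=4\Gamma$;
- *fine:* $\gamma=0$ and $B=1$, used only when every run in $[g,h]$ is short.

The *lag* $d_j$ is the total weight of runs $c_j,\dots,a_j-1$. For $j\ge j_0$ and $a_j\le i<a_{j+1}$, define
$$\lambda(i)=d_j+B\cdot(\text{number of nicks in runs }a_j,\dots,i).$$
For $i<a_{j_0}$ put $\lambda(i)=d_{j_0}$. Once the pointer has started, $\lambda(i)$ depends only on the deletions in runs up to $i$.

An index $i$ is *clean* if runs $i-1$ and $i$ have no nicks. A clean index $i\ge a_{j_0}$ equals some $a_j$, and then $\lambda(i)=d_j$.

DEFINITION 3.1. *For $\phi>0$, an index $i$ is* $\phi$-regular *if there is an even $k$ with $i-k\ge g$ such that runs $i-k,\dots,i-1$ have total weight $\phi$, and*
$$\bar l_i=\bar l_{i-k},\qquad |\sqrt{l_i}-\sqrt{l_{i-k}}|\le6\sqrt K.$$

Consecutive $\phi$-regular indices have the same $k$.

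LEMMA 3.1. *Assume (T1) for the runs read so far. Within $[g,h]$:*

*(a) $c_j\le a_j$ and $c_j\equiv a_j\pmod2$.*

*(b) $d_{j+1}\le\lambda(a_{j+1}-1)$. Hence $\lambda(i+1)-\lambda(i)$ is at most $B$ times the number of nicks in run $i+1$.*

*(c) If $r\ge a_{j_0}$, both $r$ and $r+1$ are clean, and $\lambda(r)=\lambda(r+1)=\phi>0$, then $r$ is $\phi$-regular.*

*Proof.* (a) We have $|s_r-e_r|\le2\sqrt{Kl_r}\le3\sqrt{Ke_r}$, and $s_r\le e_r$ for short runs. So $y_j$ fits $[a_j,a_{j+1}-1]$, and the claim follows by induction.

(b) In the fine setting the pointer passes weight at least $y_j$. The true position passes $y_j$ plus the number of nicks.

In the coarse setting, suppose run $a_j$ has $\nu$ nicks and $a_{j+1}-a_j=2v+1$. The pointer passes weight at least $\Gamma+\bar y_j\ge\Gamma+\bar l_{a_j}-\nu$. The true position passes at most $\Gamma+\bar l_{a_j}+4\Gamma v$. Each of the $v$ intervening runs has vanished and so contains a nick.

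(c) Let $r=a_j$, so that $y_j=s_r$ and $\bar y_j=\bar l_r$. Since the lag is unchanged, the pointer passes weight exactly $\gamma+\bar l_r$. The runs $a,a+2,\dots,b$ used in the fit already have at least this weight. Hence the pointer passes the single run $c=c_j$, and $\bar l_c=\bar l_r$. The fit gives $(1-q)|l_r-l_c|\le5\sqrt{K\max(l_r,l_c)}$. Thus $r$ is $\phi$-regular with $k=r-c$. ∎

The next lemma describes how the lag can climb to $\phi$ deep inside a $\phi$-regular stretch. Its proof is in the appendix.

LEMMA 3.2. *Let $\phi$ and the initial lag be at most $2K^3B$, and assume (T1) and (T2) for the runs up to $i\le h$. Suppose that $r+1,\dots,i-1$ are $\phi$-regular with shift $k$. Let $u$ be the first clean index after $r$ with $\lambda(u)\ge\phi$, and suppose that $r+2W<u\le i$.*

*Then runs $r+1-k,\dots,i-1$ are all short. Moreover, if $p$ is the smallest period of the word they form, there are $v\in(r,u)$ and an integer $\eta\ge1$ such that $\lambda(v)\ge\phi-B\eta p$ and runs $v+1,\dots,v+W$ contain at least $\eta p$ nicks.*

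Fix an integer $s$ with $0\le s\le2K^3B-KB$. A trace *lags by $\phi$ at $i$* if it is typical and $\lambda(i)\ge\phi$ for *some* accurate outline and *some* legal start at $g$ with initial lag at most $s$. Quantifying over outlines will allow us to build the outline from the traces being aligned.

LEMMA 3.3. (SELF-CORRECTION) *(a) The probability that a trace lags by $s+KB$ at some $i\le h$ is at most $n^{-8}$.*

*(b) If $s=0$, then for each $i\le h$ the probability that it lags by 1 at $i$ is at most $1/50$.*

*Proof.* Put $\phi^*=s+KB$ and $\zeta=1-1/(2B)$. Define $f(\phi)=\zeta^{\phi-s}/100$ for $\phi>s$, and $f(\phi)=1$ otherwise.

For $s<\phi\le\phi^*$, let $E(\phi,i)$ be the following event: (T1) and (T2) hold for the runs up to $i$, and some accurate outline and some start as above give $\lambda(i)\ge\phi$ and $\lambda(i')<\phi^*$ for all $i'<i$. This event depends only on the deletions in runs up to $i$, and it is empty for $i<g$. We prove $\Pr E(\phi,i)\le f(\phi)$ by induction on $i$.

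Let $r$ be the last index before $i$ that is not $\phi$-regular. It does not depend on the trace. Suppose that $E(\phi,i)$ occurs. If $i$ is clean, let $u\le i$ be the first clean index after $r$ with $\lambda(u)\ge\phi$. There are three cases.

- *The index $i$ is not clean.* Runs $i-1$ and $i$ contain $\nu\ge1$ nicks, and $\lambda(i-2)\ge\phi-B\nu$.

- *The index $i$ is clean and $u\le r+2W$.* Let $\nu$ count the nicks in runs $r-1,\dots,\min(i,r+2W)$. If $\nu\ge1$, then $\lambda(r-2)\ge\phi-B\nu$. If $\nu=0$, then $\lambda(r-2)\ge\lambda(r)\ge\lambda(r+1)\ge\phi>s$, so the pointer started before $r$. As $r$ is not $\phi$-regular, Lemma 3.1(c) gives $\lambda(r-2)\ge\phi+1$. This last possibility cannot arise when $\phi=\phi^*$.

- *The index $i$ is clean and $u>r+2W$.* Lemma 3.2 applies. The period $p\ge2$ does not depend on the trace, and quietness leaves at most $2H_p$ choices for $v$.

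A given set of at most $2W+2$ runs contains $\nu$ or more nicks with probability at most $\rho^\nu$, where $\rho=3K^{18}q$. In each case the nicks lie after the index at which we bounded $\lambda$, so they are independent of that earlier event. Therefore
$$\Pr E(\phi,i)\le f(\phi+1)+2\sum_{\nu\ge1}\rho^\nu f(\phi-B\nu)+2H_p\sum_{\eta\ge1}\rho^{\eta p}f(\phi-B\eta p),$$
where the last term is absent if the third case is impossible.

Since $\zeta^B\ge1/2$, we have $f(\phi-B\nu)\le100\cdot2^\nu f(\phi)$. The right side is thus at most
$$f(\phi)\big(\zeta+800\rho+400H_p(2\rho)^p\big).$$
Here $\rho\le3K^{-12}$ and $H_p(2\rho)^p=(6K^{-6})^p\le36K^{-12}$, while $1-\zeta\ge K^{-10}/8$. So the factor is at most 1, which completes the induction.

Summing $f(\phi^*)\le e^{-K/2}$ over the at most $2n$ values of $i$ proves (a). For (b), the probability is at most $f(1)+n^{-8}$. ∎

## 4 Reconstructing Admissible Strings

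Suppose that step 3 fires after run $h$. The block found there lies in a long repeat, occupying bit positions $\alpha,\dots,\beta$, and both ends of this repeat are sharp. Let $\beta^*\le\beta+K^3$ be the $(K^2+1)$st defect after $\beta$. Define $\alpha^*$ symmetrically on the left. An accurate outline up to $h$ determines the pattern, the start of the repeat, and $\alpha-\alpha^*$.

**Crossing a repeat**

1. In each trace, the *entry* is the first bit of the first run whose guard pointer is at least $h-K^4$.
2. Scan to the right from the entry, counting only defects whose $p+1$ bits have been scanned. The *right exit* is the first position at which more than $K^2$ of the last $K^3$ positions are defects. Define the *left exit* by the mirror-image scan.
3. Estimate $\beta^*-\alpha^*$ by averaging the distance between the exits over all traces, dividing by $1-q$, and rounding. Estimate the $K^3$ bits ending at $\beta^*$ by the most common word of that length ending at the right exit. Use these to fill in $t$ up to $\beta^*$.
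4. Let runs $g'$ and $g^*$ contain $\beta$ and $\beta^*$. Enter the newly completed runs, those before $g^*$, in the outline. Restart both pointers at the trace run containing the right exit. The voting pointer gets value $g^*$. The guard gets whichever $g\in\{g'-3K,\,g'-3K-1\}$ has the same symbol as that trace run.

The runs entered in step 4 are all short.

Consider an execution in which all estimates are accurate and all crossings are correct. It splits into *phases*. Each phase votes on runs $g^*,\dots,h$, where $h$ triggers the next crossing or equals $N$. In the first phase $g=g^*=1$. These indices depend only on $t$, so we can define events in terms of them before the algorithm runs.

LEMMA 4.1. *For every phase and either value of $g$, the range $[g,h]$ is quiet.*

*Proof.* Suppose a block of short runs in the range has smallest period $p\ge2$ and length greater than $2H_p$. Remove its last run. The remainder has length greater than $H_p$ and the same smallest period. Runs $g,\dots,g^*-1$ contain fewer than $2K^3$ bits, so the remainder ends at a run in $[g^*,h)$. Step 3 would have fired there. ∎

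Call a trace *sound* if it is typical and avoids the event of Lemma 3.3(a), with $s=\lceil3K^3/2\rceil B$, in each of the following instances:

- the coarse setting on $[g,h]$, for every phase and either $g$;
- the fine setting on the part of each such range before its first long run;
- the same instances for the reversal of $t$.

A trace is sound with probability at least $1-n^{-6}$.

LEMMA 4.2. *On a sound trace, as long as the outline is accurate and the crossings are correct, every guard start is legal and has lag at most $s$. At each crossing, the right exit comes from a position in $(\beta,\beta+K^3]$. If no bit of $[\beta-2K^3,\beta+K^3]$ is deleted, the right exit comes from $\beta^*$ and the voting pointer restarts with lag 0. The statements about the exit hold symmetrically on the left.*

*Proof.* We use induction over the phases. The first start has lag 0. Given a legal start with lag at most $s$, soundness keeps the guard fewer than $8K^3$ runs behind throughout the phase.

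The block that fires step 3 has more than $K^{11}$ runs and shares fewer than $2K$ bits with the previous repeat. So the phase began well before run $h-K^4$. Consider the first trace run with $a_j\ge h-K^4+8K^3$. It has $c_j\ge h-K^4$ and $a_j\le h-K^4+9K^3$. By Lemma 3.1(a), the entry therefore comes from a run in $[h-K^4,\,h-K^4+9K^3]$. This is inside the repeat, at least $3K^3$ bits from both ends.

Inside the repeat, every defect of the trace straddles a deletion. By (T3), any $K^3$ consecutive trace positions there hold at most $pK\le K^2$ defects, so the scan passes $\beta$. Of the at least $4K^2$ defects in $(\beta,\beta+K^3]$, deletions affect at most $(p+1)K\le2K^2$. So the scan stops in that interval. If the stated zone is intact, the scan stops exactly at $\beta^*$, and the trace run containing that bit starts with the first bit of run $g^*$.

In every case the trace run containing the exit has $a_j\ge g'-2K$, so the new guard start is legal. At most $K^3+(3K+2)K\le3K^3/2$ bits lie in runs $g,\dots,a_j-1$. Each run weighs at most $B$ times its length, so the lag is at most $s$. ∎

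Let $L\in[1,n]$ be a known bound on the number of original bits in any run or long repeat. One may always take $L=n$. For a large constant $C$, put
$$m=\lceil K^{10}+CqL\ln(4n/L)\rceil\le n.$$

A *measurement* of a length $\ell$ is an average of at least $m/2$ independent $\mathrm{Bin}(\ell,1-q)$ variables. It *fails* if it differs from $(1-q)\ell$ by more than $1/8$. By Bernstein's inequality, the failure probability is at most
$$2\exp\Big(-\frac{m}{256(1+q\ell)}\Big).\tag{4.1}$$
With each crossing we associate the measurement of $\beta^*-\alpha^*$ given by the numbers of survivors in $(\alpha^*,\beta^*]$.

LEMMA 4.3. *Outside an event of probability $o(1)$, if no crossing measurement fails, then* Pointer Alignment *outputs an accurate outline of $t$.*

*Proof.* We may assume that all traces are sound. For a voted index $i$, call a trace *good* if the following hold:

- the zone of Lemma 4.2 at the preceding right exit, if there is one, is intact;
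- the trace does not lag by 1 at $i$, in the coarse setting on $[g^*,h]$ with $s=0$;
- runs $i-1,i,i+1$ have no nicks.

This event depends only on that trace, and it has probability at least $0.9$ by Lemma 3.3(b). By Chernoff bounds and $m\ge K^{10}$, we may assume that good traces form a strict majority for every $i$. We may also assume that, at each crossing, at most a $K^{-4}$ fraction of the traces have a deletion in either exit zone.

Now follow the execution, extending the partial outline to an accurate one for the purpose of the analysis. A good trace has $c_j=a_j=i$ and votes $s_i$, which is an accurate value for $e_i$. The accurate values form an interval, so the median is accurate.

At a crossing, the distance between the exits differs from the number of survivors in $(\alpha^*,\beta^*]$ by at most $2K^3$. The two agree when both zones are intact. Their averages thus differ by at most $2/K$, so rounding gives $\beta^*-\alpha^*$ exactly. The most common word at the right exit is also correct.

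Finally, a legally started pointer cannot take the value $N+1$ at a run of its trace. So the algorithm halts after run $N$. ∎

**4.1 Measuring the Long Runs:** Fix an accurate outline and draw $m$ fresh traces. In each one, run the guard from left to right. Suspend it after each entry and restart it at the right exit. Run a second guard from right to left in the same way, with the runs of $t$ keeping their numbering. No voting is needed.

For a long run $i$, let $[i^-,i^+]$ be the largest range around $i$ that contains at most $2K^3$ bits on each side of run $i$. The outline determines this range. *Select* a trace for $i$ if it has a run of length at least $\Gamma/2$ at which the left-to-right guard is at least $i^-$ and the right-to-left guard is at most $i^+$. Average the lengths of these runs over the selected traces, divide by $1-q$, and round.

LEMMA 4.4. *Outside a common event of probability $o(1)$, this procedure returns $l_i$ for each long run $i$ unless an associated measurement of $l_i$ fails.*

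*Proof.* Consider a sound trace, and let $j(i)$ be its run that contains the survivors of run $i$. By Lemma 3.1(a) in both directions, a selected run draws all its bits from runs $i^-,\dots,i^+$. Its length forces it to be $j(i)$. That length exceeds $s_i$ by at most $4K^3$, and it equals $s_i$ unless run $i-1$ or run $i+1$ has vanished.

*Selection is likely.* Let $i'$ be the first long run in the phase of $i$, and suppose that runs $i'-1,i',i'+1$ have no nicks. By soundness in the fine setting and Lemma 3.1(b), the guard is at most $2K^3$ bits behind at $j(i')$. This is the required condition when $i=i'$.

The length of $j(i')$ is at least $\Gamma$, so it cannot fit within those $2K^3$ bits. The guard must therefore pass run $i'$, and its lag becomes 0. For $i>i'$, apply Lemma 3.3(b) on $[i'+1,h]$. In either case the left-to-right condition holds with probability at least $0.97$. The same is true in the other direction, so a trace is selected with probability at least $0.9$.

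*Selection does not bias the length.* Undo the deletions inside run $i$, and let $\sigma$ indicate that both guard conditions hold at $j(i)$ in the resulting trace. Then $\sigma$ is independent of $s_i$. On a sound trace, undoing these deletions only lengthens $j(i)$, and each guard takes its value at $j(i)$ after reading at most $2K^3$ bits of that run. So a sound trace is selected exactly when $\sigma=1$.

With probability $1-o(1)$, all fresh traces are sound and two further facts hold for every $i$. At least $m/2$ traces have $\sigma=1$, and at most $mK^{-4}$ traces lose run $i-1$ or run $i+1$. Given the values of $\sigma$, the average of $s_i$ over the traces with $\sigma=1$ is a measurement of $l_i$. The observed average is within $8/K$ of it. ∎

THEOREM 4.1. *Let $n$ be sufficiently large and $q\le K^{-30}$. There is a polynomial-time algorithm that reconstructs every admissible $n$-bit string, with probability at least $0.9$, from $O(\log^{10}n+qL\log(4n/L))$ traces. Here $L\le n$ is a known bound on the number of its bits in any run or long repeat. In particular, $O(\log^{10}n+nq)$ traces suffice for every admissible string.*

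*Proof.* By Lemmas 4.3 and 4.4, it remains to sum (4.1) over all measurements. Those with $q\ell\le1$ contribute $o(1)$.

Every other measurement has $\ell>K^{30}$ and $\ell\le L+4K^3$, so $x=2L/\ell\ge1$. With $A=C/1024\ge1$, its failure probability is at most
$$2(L/4n)^{Ax}\le(\ell/n)\,x\,4^{-Ax}\le4^{-A}\ell/n.$$
Runs are disjoint and long repeats overlap in fewer than $2K$ bits, so the measured lengths sum to $O(n)$. A large enough $C$ makes the total less than $0.05$.

Pointer updates, period tests and scans all take polynomial time. Removing the padding gives the original string. ∎

**4.2 Lower bounds:** Part (a) below is the bound of [2]. Part (b) uses the interrupted alternating strings of Holden and Lyons [7] and Chase [4], and tracks the dependence on $q$.

THEOREM 4.2. *Let $q\le1/2$.*

*(a) Reconstructing $n$-bit strings with two runs, all of which are admissible, requires $\Omega(nq)$ traces.*

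*(b) If $q\ge n^{-1/5}$ and $n=4a+3$, distinguishing $(01)^a1(01)^{a+1}$ from $(01)^{a+1}1(01)^a$ requires $\Omega(q^4n^{3/2})$ traces.*

*Proof.* It suffices to bound the squared Hellinger distance between the two trace distributions by the reciprocal of the claimed bound.

(a) The likelihood ratio of $\mathrm{Bin}(a,1-q)$ to $\mathrm{Bin}(a+1,1-q)$ at $k$ is $(a+1-k)/((a+1)q)$. Under the latter law its variance is at most $1/(aq)$. Apply this to both runs of $1^a0^{b+1}$ and $1^{a+1}0^b$, with $a,b\approx n/2$.

(b) Split each string into blocks $01$ and one lone $1$. Reveal the list of their nonempty remnants, whether the lone $1$ survived, and whether the middle block left a remnant. If either of these two disappeared, the two laws coincide.

Otherwise, condition on the number of nonempty remnants among the $2a$ outer blocks. The number $J$ of these that lie in the first $a$ blocks has a hypergeometric law $\pi$. Its variance is $\tau^2=\Theta(nq^2)$, except with probability $e^{-\Omega(nq^2)}$. The lone $1$ has place $J+1$ in the list for the first string, and place $J+2$ for the second. The other entries are independent and identically distributed, and each equals "1" with probability $\theta=q/(1+q)$.

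Let $\xi_j=\theta^{-1}\mathbf 1[\text{entry }j\text{ is "1"}]$. Relative to a fully independent list, the two laws have densities
$$F=\sum_j\pi(j)\xi_{j+1},\qquad F'=\sum_j\pi(j)\xi_{j+2}.$$
A hypergeometric variable is a sum of independent Bernoulli variables [11], so $|\hat\pi(x)|^2\le\exp(-4\tau^2\sin^2(x/2))$. Parseval's identity then gives
$$\sum_j\pi(j)^2=O(1/\tau),\qquad \sum_j(\pi(j)-\pi(j-1))^2=O(\tau^{-3}).$$
Hence $\mathbb E(F-F')^2=O(1/(q\tau^3))$. The lower-tail bound for sums of independent nonnegative variables gives $\Pr(F<1/2)\le e^{-\Omega(q\tau)}$, and $q\tau=\Omega(n^{1/10})$. Since $F,F'\le1/\theta$,
$$\mathbb E\big(\sqrt F-\sqrt{F'}\big)^2\le2\,\mathbb E(F-F')^2+\theta^{-1}\Pr(F<1/2)=O(q^{-4}n^{-3/2}).\qquad∎$$

## A Proof of Lemma 3.2

*Proof.* A lag of at most $2K^3B$ spans at most $8K^3$ runs. Hence $k\le8K^3$, and the pointer started before $u-W$.

For each $v\in[u-W,u]$, runs $v-k,\dots,v-1$ have total weight $\phi$. So the pointer is at least $v-k+2$ at every clean $v\in[u-W,u)$, and it is at most $u-k$ at $u$. The capped lengths $\bar l$ are $k$-periodic on $[r+1-k,\,i-1]$.

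*There is no long run.* Suppose there is one. Let $M\ge\Gamma$ be the greatest length among runs $u-(K+2)k,\dots,u-1$, and consider the residue class modulo $k$ of a run of length $M$. Along this class, $\sqrt l$ changes by at most $6\sqrt K$ per step. So its $K+2$ members in this range all have length at least $M/4$. By (T2), one of the last $K+1$ members is clean. Call it $v$.

Let $\mu[x,x')$ be the total length of the runs in $[x,x')$ that have the same symbol as run $v$. Let $T$ count the surviving bits of that symbol in runs $[v,u)$, and put $X=(K+1)k\sqrt{KM}$. Then
$$\begin{aligned}
T&\ge(1-q)\,\mu[v,u)-X &&\text{by (T1)},\\
T&\le(1-q)\,\mu[v-k+2,u-k)+4X &&\text{since each trace run fits},\\
\mu[v-k+2,u-k)&\le\mu[v,u)+12X-M/4 &&\text{by regularity and } l_{v-k}\ge M/4.
\end{aligned}$$
Together these give $(1-q)M/4\le17X$, so $\sqrt M=O(K^{9/2})$. This contradicts $M\ge K^{10}$.

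*A whole period is lost.* All the runs are now short, so their lengths are exactly $k$-periodic. Let $k_0$ be the least even period of this sequence of lengths. Every even period is a multiple of $k_0$, and any $k_0$ consecutive runs contain exactly $p$ bits.

By (T2), the range $[u-W,u)$ contains $(k+1)^2$ consecutive clean indices. Along them, the number $a_j-c_j$ is nonincreasing and lies in $[0,k)$. It therefore has a constant value $k'$ on $k+1$ consecutive clean indices. Let $v$ be the last of these.

For each of the $k$ indices $x$ just before $v$, the length $l_x$ fits the single short run $x-k'$, so $l_x\le l_{x-k'}$. The two sides have the same sum over a full period, so equality holds throughout. Thus $k_0$ divides $k'$, and we can write $k-k'=\eta k_0$ with $\eta\ge1$. It follows that
$$\lambda(v)=\phi-\eta(\gamma k_0+p)\ge\phi-B\eta p.$$

Between $v$ and $u$, the number of bits separating the pointer from the true position grows by at least $\eta p$. During this time the pointer passes only short runs, so it passes at least as many bits as the trace supplies. Hence at least $\eta p$ bits of runs $v,\dots,u-1$ are deleted. All these deletions are nicks, none is in the clean run $v$, and $u\le v+W$. ∎
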